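# Sharp Peaking Bounds for Oscillatory Synchronization of Multiple Mechanical Systems With a Virtual Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what the integral action in H. Wang's observer-free synchronization scheme costs in worst-case transient performance. There are $n$ followers and a harmonic leader of frequency $\sqrt\alpha$. The graph is fixed, has a spanning tree rooted at the leader, and has weighted in-degrees at most $d$. We study two maximum-norm indices of the linear error dynamics: the overshoot, and the peak-to-peak gain from the sliding vectors to the position errors divided by its value without integral action. The worst case of each index over all such graphs has order $\min\{n,1+d^2/\alpha\}^{1/4}$. For undirected follower graphs, $n$ is replaced by $1+\ln n$. The bound $O(n^{1/4})$ extends, with an agent-dependent constant, to identical passive linear agents that are stabilized by unit output feedback.

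## I. Introduction

Two kinds of results are available for networks that synchronize to an oscillatory motion. The first kind establishes convergence, e.g., for coupled harmonic oscillators [1] and for passive or neutrally stable agents [2], [3]. Wang [4] obtained convergence for uncertain mechanical systems on directed graphs, without distributed observers, by adding an integral action to a consensus-type reference velocity. The analysis there reduces the network to a stable linear system driven by the sliding vectors. It does not estimate the gain of that system.

The second kind describes how performance changes with the network. Quadratic indices are studied in, e.g., [5], [6], and transients of oscillator strings in [7]. The serial consensus of [8] has maximum-norm bounds independent of the graph, but it is a different protocol, designed for vehicle formations.

These results leave open a basic question about the scheme in [4]: *how much can the integral action enlarge the largest error in the network?* Without this action the linear system obeys a maximum principle and has no overshoot. Quadratic gains cannot answer the question, since they do not depend on the integral action at all (Remark 1). General bounds of Kreiss type [9] grow linearly with the dimension.

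In this paper we answer the question up to absolute constants, for fixed graphs with a spanning tree rooted at the leader. With $n$ followers and weighted in-degrees at most $d$, the worst overshoot and the worst relative increase of the peak-to-peak gain both have order
$$\min\{n,\,1+d^2/\alpha\}^{1/4}.$$
If the follower graph is undirected, the order is $\min\{1+\ln n,\,1+d^2/\alpha\}^{1/4}$. Thus in-degrees of order $\sqrt\alpha$ keep both indices bounded for networks of any size, whereas strong coupling can cause unbounded peaking.

The lower bounds use the dispersion mechanism known from difference schemes [10] and from the inverse generator problem [11]. The main difficulty is the upper bound on graphs with directed cycles, whose Laplacian eigenvalues can lie within an angle of order $1/n$ of the imaginary axis [12]. A recent result limits the number of such eigenvalues [13], but an eigenvalue count does not control functions of a nonnormal matrix. We prove a resolvent estimate that does (Lemma 4), and combine it with a variant of the functional calculus in [14]. To our knowledge, this estimate and the resulting $n^{1/4}$ bound are new.

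## II. Preliminaries

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $|\cdot|$ for the Euclidean and spectral norms. The vector of ones is $\mathbf 1$, the $i$-th coordinate vector is $\delta_i$, and $\mathrm i=\sqrt{-1}$. Positive constants $c,C$ may change from line to line. They are absolute, except in Section III-B, where they depend on the agent. The notation $a\asymp b$ means $cb\le a\le Cb$.

### A. Graph Theory

Vertex $0$ is the leader and vertices $1,\dots,n$ are the followers. Follower $i$ assigns the weight $w_{ij}\ge0$ to vertex $j\ne i$. The grounded Laplacian $H\in\mathbb R^{n\times n}$ has off-diagonal entries $-w_{ij}$. Its diagonal entries are the weighted in-degrees $\sum_{j\ne i}w_{ij}$, which include $w_{i0}$. The graph is *rooted* if it has a spanning tree rooted at $0$, or equivalently if $H$ is nonsingular. The follower graph is *undirected* if $H$ is symmetric.

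Call a real square matrix *admissible* if its off-diagonal entries are nonpositive and its row sums are nonnegative. Every grounded Laplacian is admissible. We use three standard facts about an admissible $H$:

- $P_u=e^{-uH}$ is entrywise nonnegative and $\|P_u\|\le1$ for $u\ge0$.
- If $d>0$ bounds the diagonal of $H$, then $H=d(I-S)$ with $S\ge0$ and $\|S\|\le1$.
- If $H$ is nonsingular, then $H^{-1}=\int_0^\infty P_u\,du\ge0$.

An admissible matrix is *nearly symmetric* if it is self-adjoint for a diagonal inner product with weights in $[1,4]$.

*Lemma 1:* Let $H$ be admissible and nonsingular, and let $\kappa=1/(2\|H^{-1}\|)$. There is an admissible $\tilde H$ of the same size, with $\tilde H_{ii}\le H_{ii}$, such that $\|f(H)\|\le2\|f(\kappa+\tilde H)\|$ for every entire $f$. If $H$ is symmetric, then $\tilde H$ is nearly symmetric.

*Proof:* The vector $h=\mathbf 1+2\kappa H^{-1}\mathbf 1$ has entries in $[1,2]$ and satisfies $Hh\ge2\kappa\mathbf 1\ge\kappa h$. Take $D=\operatorname{diag}(h)$ and $\tilde H=D^{-1}HD-\kappa I$. In the symmetric case, use the weights $h_i^2$. ∎

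*Lemma 2:* If $H$ is nearly symmetric, then $\|uHP_u\|\le C\sqrt{1+\ln n}$ for all $u>0$.

*Proof:* By [15], a self-adjoint sub-Markov semigroup is contractive on $L^r$, $1<r<\infty$, for complex times in the sector $|\arg u|<\arcsin(2\sqrt{r-1}/r)$. For $r\ge2$, Cauchy's estimate therefore bounds $uHP_u$ by $\sqrt r$ on the weighted $\ell^r$ space. Passing to the maximum norm costs at most $(4n)^{1/r}$. Take $r=3+\ln n$. ∎

### B. Equations of Motion and Error Dynamics

The leader obeys $\ddot q_0=-\alpha q_0$ with $\alpha>0$. The followers obey
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i .$$
As usual, $M_i=M_i^T\ge\underline m_iI>0$, the matrix $\dot M_i-2C_i$ is skew-symmetric, and the dynamics are linear in a parameter vector $a_i$ with regressor $Y_i$. The controller of [4] is the Slotine–Li law [16] with a modified reference velocity:
$$
\begin{aligned}
\dot q_{r,i}&=-\sum_{j}w_{ij}(q_i-q_j)-\alpha\int_0^tq_i, & s_i&=\dot q_i-\dot q_{r,i},\\
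\tau_i&=-K_is_i+Y_i(q_i,\dot q_i,\dot q_{r,i},\ddot q_{r,i})\hat a_i, & \dot{\hat a}_i&=-\Gamma_iY_i^Ts_i,
\end{aligned}\tag{1}
$$
where $K_i$ and $\Gamma_i$ are symmetric positive definite. As shown in [4],
$$V_i=\tfrac12s_i^TM_is_i+\tfrac12(\hat a_i-a_i)^T\Gamma_i^{-1}(\hat a_i-a_i)\quad\text{satisfies}\quad\dot V_i=-s_i^TK_is_i. \tag{2}$$

Put $e_i=q_i-q_0$ and $p_i=\sqrt\alpha\int_0^te_i+\dot q_0(0)/\sqrt\alpha$. Each configuration coordinate then obeys
$$\dot p=\sqrt\alpha\,e,\qquad \dot e=-\sqrt\alpha\,p-He+s, \tag{3}$$
so we may regard $p,e,s$ as vectors in $\mathbb R^n$. This is the reduced system of [4], written in errors relative to the leader.

Let $\Phi(t)$ be the transition matrix of (3). Its lower right block $F(t)$ is the impulse response from $s$ to $e$. For a rooted graph define
$$\Omega(H)=\sup_{t\ge0}\|\Phi(t)\|,\qquad \Lambda(H)=\frac{1}{\|H^{-1}\|}\max_i\sum_j\int_0^\infty|F_{ij}(t)|\,dt .$$
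The index $\Omega\ge1$ is the overshoot. The index $\Lambda$ is the peak-to-peak gain divided by its value for $\alpha=0$. A change of time scale shows that both depend only on $H/\sqrt\alpha$. **All proofs therefore take $\alpha=1$.**

*Remark 1:* The frequency response from $s$ to $e$ is $[\mathrm i(\omega-\alpha/\omega)+H]^{-1}$. The classical band-pass map $\omega\mapsto\omega-\alpha/\omega$ is onto $\mathbb R$ and preserves Lebesgue measure. Hence the $\mathcal H_\infty$ and $\mathcal H_2$ norms do not depend on $\alpha$. The response equals $H^{-1}$ at $\omega=\sqrt\alpha$, which shows that $\Lambda\ge1$.

### C. Two Fourier Estimates

For a $2\pi$-periodic function $h$, let $\|h\|_W=\sum_k|\hat h_k|$. This norm is submultiplicative. The following estimates are standard (see, e.g., [10]).

*Carlson's inequality:* For Lipschitz $h$ and any real $\omega$,
$$\|h\|_W\le C\|h\|_{L^2}+C\big(\|h\|_{L^2}\,\|h'-\mathrm i\omega h\|_{L^2}\big)^{1/2}. \tag{4}$$
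The usual statement has $\omega=0$. To obtain (4), apply it to $e^{-\mathrm ik\theta}h$, with $k$ an integer nearest to $\omega$.

*Van der Corput's lemma:* If $\psi$ is smooth and real with $|\psi''|\ge c$ on $[-1,1]$, and $a$ is Lipschitz, then
$$\Big|\int_{-1}^1a(x)e^{\mathrm it\psi(x)}dx\Big|\le Ct^{-1/2}\big(\sup|a|+\sup|a'|\big),\qquad t>0. \tag{5}$$

## III. Upper Bounds on Peaking

We first estimate functions of an admissible matrix in terms of its size. We then apply the estimate to passive agents, and finally take the in-degrees into account.

### A. A Resolvent Estimate

Let $G$ be admissible, and let $\mu$ be a positive vector with $\mu^TG\ge0$. In this subsection,
$$\langle v,\varphi\rangle=\sum_j\mu_jv_j\varphi_j,\qquad\mathcal E(v)=\langle Gv,v\rangle,$$
and $\|\cdot\|_1$, $\|\cdot\|_2$ are the $\mu$-weighted norms. For a real vector $\sigma$ and $\vartheta>0$, define the truncation $\sigma^\vartheta_j=\operatorname{sgn}(\sigma_j)\max\{|\sigma_j|-\vartheta,0\}$.

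Cycle decompositions are a known route to sector inequalities [17], [18], and truncation is a known route to Nash inequalities [19]. We need a form in which the constant counts only the large entries of a vector.

*Lemma 3:* The form $\mathcal E$ is nonnegative on real vectors. If $v,\sigma$ are real and $N=\#\{j:|\sigma_j|>\vartheta\}$, then
$$|\langle Gv,\sigma^\vartheta\rangle|\le2N\sqrt{\mathcal E(v)\,\mathcal E(\sigma)} .$$

*Proof:* Add a vertex $0$ at which all vectors vanish. For distinct $j,k\ge1$, put
$$c_{jk}=-\mu_jG_{jk},\qquad c_{j0}=\mu_j(G\mathbf 1)_j,\qquad c_{0k}=(\mu^TG)_k .$$
These flows are nonnegative. At each $k\ge1$, inflow and outflow both equal $\mu_kG_{kk}$, so the flow is also balanced at $0$. Consequently
$$\langle Gv,\varphi\rangle=\sum_{j,k}c_{jk}(v_j-v_k)\varphi_j,\qquad \mathcal E(v)=\tfrac12\sum_{j,k}c_{jk}(v_j-v_k)^2 .$$
Take $\varphi=\sigma^\vartheta$. Truncation is 1-Lipschitz and fixes zero, so $\mathcal E(\varphi)\le\mathcal E(\sigma)$.

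A balanced flow is a nonnegative combination of unit flows on simple directed cycles. On one such cycle, $\sum(v_j-v_k)\varphi_j$ is unchanged when a constant $b$ is subtracted from $\varphi$. If $\varphi$ vanishes somewhere on the cycle, take $b=0$. Otherwise the cycle has at most $N$ vertices, and we take $b$ to be the value of $\varphi$ at one of them.

In both cases $\varphi-b$ has a zero on the cycle and at most $N$ nonzero values. Each nonzero value is a sum of at most $N$ consecutive increments. Hence, with sums over the cycle,
$$\sum(\varphi_j-b)^2\le N^2\sum(\varphi_j-\varphi_k)^2 .$$
The contribution of the cycle is thus at most $N\big[\sum(v_j-v_k)^2\big]^{1/2}\big[\sum(\varphi_j-\varphi_k)^2\big]^{1/2}$ in modulus. Summing over the cycles with the Cauchy–Schwarz inequality completes the proof. ∎

*Lemma 4:* Let $H\in\mathbb R^{n\times n}$ be admissible, let $\|g\|\le1$, and put $\mathcal R(z)=\delta_i^T(z+H)^{-3}g$. For all $\eta>0$ and $L\ge1$,
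$$\eta^2\int_{L\eta\le|\eta+\mathrm i\xi|<2L\eta}|\mathcal R(\eta+\mathrm i\xi)|\,d\xi\le\beta_L:=C\min\{L^{1/2},\,n^{1/3}L^{-1/6}\}. \tag{6}$$
If $H$ is nearly symmetric, one may take $\beta_L=C\min\{L^{1/2},(1+\ln n)^{1/2}L^{-1/2}\}$.

*Proof:* By scaling $H$, assume $\eta=2$. Write $z=2+\mathrm i\xi$, and let $J$ be the set of integration. Its measure is at most $8L$.

The function $\mathcal R$ is the Laplace transform of $\frac12u^2\delta_i^TP_ug$. Plancherel's theorem gives $\int|\mathcal R|^2d\xi\le C$, and hence the bound $CL^{1/2}$. In the nearly symmetric case, Lemma 2 and Plancherel's theorem for the derivative give $\int|z\mathcal R|^2d\xi\le C(1+\ln n)$. This proves the last assertion. It remains to prove the bound $Cn^{1/3}L^{-1/6}$.

*Step 1: the adjoint system.* Delete the indices that cannot be reached from $i$ along nonzero entries of $H$. This preserves admissibility and does not change $\mathcal R$. Now $\mu^T=\delta_i^T(I+H)^{-1}$ is positive and $\sum_j\mu_j\le1$. Let
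$$G=\operatorname{diag}(\mu)^{-1}(I+H)^T\operatorname{diag}(\mu),$$
which is the adjoint of $I+H$ for $\langle\cdot,\cdot\rangle$. We have $G\mathbf 1=\delta_i/\mu_i\ge0$ and $\mu^TG\ge0$. Thus Lemma 3 applies, and $e^{-uG}$ is contractive for $\|\cdot\|_1$ and $\|\cdot\|_2$.

Put $y(u)=e^{-uG}\delta_i/\mu_i$. Then $y\ge0$, $\|y(u)\|_1\le1$, and $\int_0^\infty y\,du=\mathbf 1$. Define
$$v(u)=(L+G)^{-1}y(u)=\int_0^\infty e^{-Lr}y(u+r)\,dr,\qquad \sigma=Gv=y-Lv .$$
Since $0\le v\le\mathbf 1$ and $\|v\|_1\le1/L$, we have $\|v\|_2^2\le1/L$. Also $\int_0^\infty v_j\,du\le1/L$. Both $v$ and $\sigma$ solve $\dot x=-Gx$, along which $\frac d{du}\|x\|_2^2=-2\mathcal E(x)$. Therefore
$$\|\sigma(u)\|_1\le2,\qquad\int_0^\infty|\sigma_j|\,du\le2,\qquad\int_0^\infty\mathcal E(v)\,du\le\frac1{2L}. \tag{7}$$

*Step 2: decay of $\sigma$.* For $\ell>0$, let $I_\ell$ be the interval of times at which $\ell\le\|\sigma(u)\|_2^2\le2\ell$. Then $\int_{I_\ell}\mathcal E(\sigma)\,du\le\ell/2$. Put $\vartheta=\ell/4$ and $N(u)=\#\{j:|\sigma_j(u)|>\vartheta\}$. By (7), $\int_0^\infty N\,du\le8n/\ell$.

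Since $\sigma_j^2\le\vartheta|\sigma_j|+\sigma_j\sigma_j^\vartheta$, Lemma 3 gives, on $I_\ell$,
$$\ell/2\le\langle Gv,\sigma^\vartheta\rangle\le2N\sqrt{\mathcal E(v)\,\mathcal E(\sigma)} .$$
Take square roots, integrate over $I_\ell$, and use Hölder's inequality with exponents $2,4,4$. The result is
$$|I_\ell|\le4n^{1/2}L^{-1/4}\ell^{-3/4}.$$
If $\sigma(u)\neq0$, the intervals with $\ell=2^k\|\sigma(u)\|_2^2$, $k\ge0$, cover $[0,u]$. Summing their lengths and rearranging gives
$$\|\sigma(u)\|_2\le Cn^{1/3}L^{-1/6}u^{-2/3}. \tag{8}$$
The function $y$ does not depend on $L$. The case $L=1$ of (8) therefore shows that, for every $L$,
$$\|Lv(u)\|_2\le\|y(u)\|_2\le Cn^{1/3}(1+u^{-2/3}). \tag{9}$$

*Step 3: the resolvent.* Put $\zeta=z-1$, so that $|\zeta|\ge L$ on $J$. Multiplication by $\zeta+G$ verifies that
$$(\zeta+G)^{-1}y=(1-L/\zeta)(\zeta+G)^{-1}\sigma+Lv/\zeta .$$
By Plancherel's theorem, $\int\|(\zeta+G)^{-1}\sigma\|_2^2\,d\xi\le\pi\|\sigma\|_2^2$. Using (8) and (9), we obtain
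$$\Big(\int_J\|(\zeta+G)^{-1}y(u)\|_2^2\,d\xi\Big)^{1/2}\le Cn^{1/3}L^{-1/6}(1+u^{-2/3}).$$
Similarly, $\|P_ug\|_2\le1$ gives $\int\|(z+H)^{-1}g\|_2^2\,d\xi\le C$. Finally,
$$\mathcal R(z)=\int_0^\infty e^{-\zeta u}\big\langle(\zeta+G)^{-1}y(u),\,(z+H)^{-1}g\big\rangle\,du .$$
Apply the Cauchy–Schwarz inequality on $J$. Since $e^{-u}(1+u^{-2/3})$ is integrable, (6) follows. ∎

For $f$ analytic in the right half plane, define
$$[f]_L=\int_0^\infty\sup\{|f'(z)|:\operatorname{Re}z=\eta,\ L\eta\le|z|<2L\eta\}\,d\eta .$$

*Lemma 5:* Let $H$ be admissible, and let $f(z)=\int e^{-uz}\,d\mathfrak m(u)$ for a finite complex measure $\mathfrak m$ on $[0,\infty)$. Then
$$\|f(H)\|\le|f(+\infty)|+\sum_{L=1,2,4,\dots}\beta_L\,[f]_L. \tag{10}$$
Moreover, $\sum_L\beta_L\le Cn^{1/4}$. In the nearly symmetric case, $\sum_L\beta_L\le C(1+\ln n)^{1/4}$.

*Proof:* We use the following variant of the reproducing formula in [14]:
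$$f(H)=f(+\infty)I-\frac4\pi\int_0^\infty\eta^2\int_{\mathbb R}f'(\eta+\mathrm i\xi)\,(\eta-\mathrm i\xi+H)^{-3}\,d\xi\,d\eta .$$
To verify it, note that Fourier inversion turns the inner integral into $-\pi\int u^3e^{-2\eta u}P_u\,d\mathfrak m(u)$. Then use $\int_0^\infty\eta^2u^3e^{-2\eta u}d\eta=1/4$ for $u>0$, and $f(+\infty)=\mathfrak m(\{0\})$.

Multiply by $\delta_i^T$ and $g$, split the inner integral into the sets in (6), and apply Lemma 4. This gives (10). The two geometric sequences defining $\beta_L$ meet at $L=\sqrt n$, or at $L=\sqrt{1+\ln n}$ in the nearly symmetric case. The bounds on the sums follow. ∎

*Remark 2:* A sector bound for the whole graph can cut off the sum only at $L\asymp n$, because of the directed ring. Summing $L^{1/2}$ up to that point gives $n^{1/2}$. Counting only the large entries in Lemma 3 moves the cutoff to $\sqrt n$.

### B. Passive Agents

Let $A,B$ be real matrices such that
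$$A+A^T\text{ is negative semidefinite},\qquad A-BB^T\text{ is Hurwitz}. \tag{11}$$
Consider the network
$$\dot x=(I\otimes A-H\otimes BB^T)x+(I\otimes B)s,\qquad e=(I\otimes B^T)x. \tag{12}$$
System (3) is the case $A=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, $B=\begin{bmatrix}0\\1\end{bmatrix}$.

Put $E_t(z)=e^{t(A-zBB^T)}$ and $F_t=B^TE_tB$. After reordering coordinates, the transition matrix of (12) consists of blocks $f(H)$, where $f$ runs over the entries of $E_t$. The impulse response is obtained from $F_t$ in the same way. Primes on these functions denote derivatives in $z$.

*Lemma 6:* Under (11), the entries of $E_t$ are Laplace transforms of finite measures on $[0,\infty)$. For $\eta=\operatorname{Re}z>0$ and $\rho=(1+|z|)^{-2}$,
$$|E_t|\le\min\{1,Ce^{-ct\eta\rho}\}, \tag{13}$$
$$|E_t'|\le C\big(\rho+te^{-ct\eta}+t\rho e^{-ct\eta\rho}\big), \tag{14}$$
$$|F_t|+\eta|F_t'|\le C\big(e^{-ct\eta}+\rho e^{-ct\eta\rho}\big). \tag{15}$$

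*Proof:* Expand $E_t$ in the Dyson series with $A$ as the perturbation. By the spectral theorem, each factor $e^{-zrBB^T}$ is the transform of a measure of total variation at most $C$. The series therefore converges in total variation.

For any complex $z$, solutions of $\dot x=(A-zBB^T)x$ satisfy
$$\tfrac d{dt}|x|^2\le-2(\operatorname{Re}z)\,|B^Tx|^2. \tag{16}$$
Hence $|E_t|\le1$. Choose $T$ with $|E_T(1)|\le1/2$. For unit vectors $a,b$, the function $1-\operatorname{Re}(b^*E_T(z)a)$ is nonnegative and harmonic in the right half plane. Harnack's inequality bounds it below by $\eta/(2|1+z|^2)$. Thus $|E_T(z)|\le1-\eta\rho/2$, and (13) follows by iteration.

Duhamel's formula gives $|E_t'|\le Ct$. Differentiating $E_t=E_{t/2}^2$ improves this to $Cte^{-ct\eta\rho}$. Hence (14) and the bound on $|F_t|$ hold for $|z|\le R$, for any fixed $R$.

For $|z|>R$ with $R$ large, let $\Pi(z)$ be the spectral projection of $BB^T-A/z$ for its eigenvalues near zero. It commutes with $E_t$ and is analytic in $1/z$. Its value at infinity is the orthogonal projection onto $\ker B^T$. Consequently
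$$|\Pi'|\le C\rho,\qquad |B^T\Pi|+|\Pi B|\le C/|z| .$$

The matrix $Q=(A-zBB^T)\Pi$ is bounded, hence analytic at infinity, so $|Q'|\le C\rho$. Also $e^{tQ}=E_t\Pi+I-\Pi$ is uniformly bounded for $\eta>0$. Duhamel's formula gives $|(E_t\Pi)'|\le C(1+t)\rho$. Differentiating $E_t\Pi=(E_{t/2}\Pi)^2$, we obtain
$$|(E_t\Pi)'|\le C(1+t)\rho\,e^{-ct\eta\rho}.$$

On the invariant subspace $\ker\Pi(z)$ we have $|B^Tx|\ge c|x|$ when $R$ is large. By (16), $|E_t(I-\Pi)|\le Ce^{-ct\eta}$. The derivative of $E_t(I-\Pi)$ is at most $C(t+\rho)$, and squaring improves this to $C(t+\rho)e^{-ct\eta}$. Adding the two parts proves (14).

The identity $F_t=B^TE_t(I-\Pi)B+B^T\Pi E_t\Pi B$ gives the bound on $|F_t|$. Cauchy's estimate on a disc of radius $\eta/2$ then gives the bound on $\eta|F_t'|$. ∎

We record one consequence of (15). Suppose that, on a set $Z$, $\operatorname{Re}z\ge a>0$ and $1+|z|$ varies by a bounded factor. Then
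$$\int_0^\infty\sup_{z\in Z}\big(|F_t(z)|+\operatorname{Re}z\,|F_t'(z)|\big)\,dt\le C/a. \tag{17}$$

*Theorem 1:* Assume (11), and let $H\in\mathbb R^{n\times n}$ be admissible. Then
$$\sup_{t\ge0}\big\|e^{t(I\otimes A-H\otimes BB^T)}\big\|\le Cn^{1/4}.$$
If $H$ is nonsingular, the peak-to-peak gain of (12) from $s$ to $e$ is at most $Cn^{1/4}\|H^{-1}\|$. If $H$ is symmetric, $n$ may be replaced by $1+\ln n$ in both bounds. The constant depends only on $A$ and $B$.

*Proof:* Let $f$ be an entry of $E_t$. In the definition of $[f]_L$ we have $\rho\asymp(1+L\eta)^{-2}$. Splitting the last term of (14) at $\eta=1/L$ gives
$$[f]_L\le\frac CL+C\int_0^\infty te^{-ct\eta}d\eta+C\int_{1/L}^\infty\frac{t}{L^2\eta^2}\,e^{-ct/(L^2\eta)}d\eta\le C .$$
Since $|f(+\infty)|\le1$, Lemma 5 gives the first bound.

Now let $f_t$ be an entry of $F_t$, and take $\kappa,\tilde H$ from Lemma 1. By (15), $f_t(+\infty)=0$ for $t>0$. By (17),
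$$\int_0^\infty[f_t(\kappa+\cdot)]_L\,dt\le C\int_0^\infty\frac{d\eta}{(\eta+\kappa)^2}=\frac C\kappa .$$
Applying (10) to $\tilde H$ yields $\int_0^\infty\|f_t(H)\|\,dt\le C\kappa^{-1}\sum_L\beta_L$, which bounds the gain. For symmetric $H$, use the nearly symmetric case of Lemma 5 in both arguments. ∎

*Remark 3:* The function $f(z)=[(z-1)/(z+1)]^k$ satisfies $|f'|\le Ck\rho e^{-ck\eta\rho}$, so the same computation applies to it. Thus the Crank–Nicolson iterates of any $n$-state Markov generator have maximum norm at most $Cn^{1/4}$, with $C$ absolute, for every step size. Replacing $H$ by $2kH/t$ and letting $k\to\infty$ gives $\|e^{-tH^{-1}}\|\le Cn^{1/4}$ for nonsingular admissible $H$.

### C. Mechanical Systems With Bounded In-Degrees

From now on $(A,B)$ is the harmonic oscillator. For $|z|<2$, the matrix $A-zBB^T$ has the distinct eigenvalues $r_\pm$ below, and
$$r_\pm(z)=-\frac z2\pm\mathrm i\sqrt{1-\frac{z^2}4},\qquad F_t=\frac{r_+e^{tr_+}-r_-e^{tr_-}}{r_+-r_-}. \tag{18}$$

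*Lemma 7:* Let $\alpha=1$ and $d\ge1$. On every rooted graph with weighted in-degrees at most $d$, we have $\Omega(H),\Lambda(H)\le C\sqrt d$.

*Proof:* Put $\lambda(\theta)=d(1-e^{\mathrm i\theta})$ for $|\theta|\le\pi$. Then $|\lambda|\asymp d|\theta|$, $\operatorname{Re}\lambda\asymp d\theta^2$, and $|\lambda'|=d$. Expanding in powers of $S=I-H/d$ shows that $\|f(H)\|\le\|f\circ\lambda\|_W$ for entire $f$. The same holds for $\tilde H$.

Let $h=f_t(\kappa+\lambda)$, where $f_t$ is an entry of $E_t$. By Lemma 1, it suffices to prove
$$\|h\|_W\le C\sqrt d\quad(\kappa=0),\qquad\int_0^\infty\|h\|_W\,dt\le\frac{C\sqrt d}\kappa\quad(\kappa>0,\ f_t=F_t). \tag{19}$$

Take a Lipschitz dyadic partition of unity $\{\chi_j\}$ on the circle, with $2^j\le Cd$ and $|\chi_j'|\le Cd2^{-j}$. The function $\chi_0$ is supported in $|\theta|\le1/(2d)$. For $j\ge1$, $\chi_j$ is supported where $|\theta|\asymp2^j/d$. Let $m_j$ be the supremum of $|f_t(z)|+\operatorname{Re}z\,|f_t'(z)|$ on the set $\kappa+\lambda(\operatorname{supp}\chi_j)$.

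Suppose that $j\ge1$ or $\kappa\ge1/2$. Then $\operatorname{Re}z\ge c4^j/d$ on this set, so $|(\chi_jh)'|\le Cd^24^{-j}m_j$. The support of $\chi_j$ has length at most $C2^j/d$. Inequality (4) gives
$$\|\chi_jh\|_W\le C(d/2^j)^{1/2}m_j .$$
By (13) and Cauchy's estimate, $m_j\le C$. When $f_t=F_t$, (17) gives $\int_0^\infty m_j\,dt\le C/\kappa$. The sum of these terms therefore satisfies (19).

It remains to treat $h_0=\chi_0h$ when $\kappa<1/2$. Here $|z|\le1$, and $f_t=\sum_\pm a_\pm e^{tr_\pm}$ with $a_\pm$ analytic in $|z|<2$ and independent of $t$. By (13), $\operatorname{Re}r_\pm\le-c\operatorname{Re}z$. Since $r_\pm'(z)=-\frac12+O(|z|)$,
$$\frac{\partial}{\partial\theta}r_\pm(\kappa+\lambda)=\frac{\mathrm id}2+O\big(d(\kappa+d|\theta|)\big).$$
Absorbing the factor $t\kappa$ into the exponential, we obtain
$$|h_0|\le Ce^{-ct(\kappa+d\theta^2)},\qquad\Big|h_0'-\frac{\mathrm itd}2h_0\Big|\le Cd\,(1+td|\theta|)\,e^{-ct(\kappa+d\theta^2)} .$$
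The corresponding $L^2$ norms are at most $Ce^{-ct\kappa}(1+td)^{-1/4}$ and $Cde^{-ct\kappa}(1+td)^{1/4}$. By (4), $\|h_0\|_W\le C\sqrt d\,e^{-ct\kappa}$, which completes (19). ∎

We can now state the main upper bound. Set
$$\Theta_{\rm dir}=\min\{n,\,1+d^2/\alpha\}^{1/4},\qquad\Theta_{\rm und}=\min\{1+\ln n,\,1+d^2/\alpha\}^{1/4}.$$

*Theorem 2:* On every fixed rooted graph with $n$ followers and weighted in-degrees at most $d$,
$$\Omega(H)\le C\Theta_{\rm dir},\qquad\Lambda(H)\le C\Theta_{\rm dir}.$$
The mechanical systems under the controller (1) satisfy
$$\sup_{t\ge0}\|e(t)\|\le C\Theta_{\rm dir}\Big(\|e(0)\|+\frac{\|\dot q_0(0)\|}{\sqrt\alpha}+\|H^{-1}\|\max_i\sqrt{2V_i(0)/\underline m_i}\Big). \tag{20}$$
If the follower graph is undirected, $\Theta_{\rm dir}$ may be replaced by $\Theta_{\rm und}$. The constant $C$ is absolute.

*Proof:* Combine Theorem 1 with Lemma 7, applied with $\max\{d,1\}$ in place of $d$. By (2), $|s_i(t)|^2\le2V_i(0)/\underline m_i$. Variation of constants in (3) then gives (20). ∎

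## IV. Worst-Case Networks

This section shows that the bounds on $\Omega$ and $\Lambda$ are sharp. Let $\alpha=1$, let $N$ be a large integer, and put $d=\sqrt N$. We use two graphs with in-degrees at most $d$.

*Directed path.* There are $N$ followers, and the only nonzero weights are $w_{j,j-1}=d$. Then $\|H^{-1}\|=N/d=d$. Put $i=N$, $\ell(j)=N-j$, and $\varphi(\theta)=e^{\mathrm i\theta}$.

*Undirected tree.* The followers form a complete binary tree with levels $0,\dots,2N$ and edge weights $d/3$. Each leaf assigns the weight $2d/3$ to the leader. The vector with entries $2N+1-\operatorname{level}(j)$ is mapped by $H$ to a vector with entries at least $d/3$, so $\|H^{-1}\|\le9d$. Choose $i$ at level $N$, and put $\ell(j)=\operatorname{level}(j)-N$ and $\varphi(\theta)=(2e^{\mathrm i\theta}+e^{-\mathrm i\theta})/3$.

In both cases $S=I-H/d$ satisfies
$$\sum_j(S^k)_{ij}\,e^{\mathrm i\theta\ell(j)}=\varphi(\theta)^k,\qquad0\le k<N. \tag{21}$$

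*Lemma 8:* Let $b_t(z)=F_t(z)/(1+z)$. There is an absolute $N_0$ such that, for both graphs, all $N\ge N_0$ and all $t\in[d/4,d/2]$,
$$\sum_j|b_t(H)_{ij}|\ge cN^{1/4}.$$

*Proof:* Write $b_t(d(1-\zeta))=\sum_{k\ge0}\gamma_k\zeta^k$. For $|\zeta|\le1+1/(2d)$, the argument of $b_t$ has real part at least $-1/2$. There (16) gives $|b_t|\le2e^{t/2}$. By Cauchy's estimate,
$$\sum_{k\ge N}|\gamma_k|\le2e^{d/4}(2d+1)e^{-d/3}\le C .$$
Grouping the entries of row $i$ by the value of $\ell(j)$ and using (21), we obtain
$$\sum_j|b_t(H)_{ij}|\ge\|b_t(d(1-\varphi))\|_W-C. \tag{22}$$

Let $\nu=1$ for the path and $\nu=1/3$ for the tree, and put $x=\nu d\,\theta$. Then $d(1-\varphi)=-\mathrm ix+O(1/d)$ in $C^1([-1,1])$ as a function of $x$. The tent function $\chi=\max\{1-|x|,0\}$ has nonnegative Fourier coefficients in $\theta$, so $\|\chi\|_W=1$. By (18) and $t\le d/2$,
$$h:=\chi\,b_t(d(1-\varphi))=\chi\sum_\pm U_\pm(x)\,e^{\mathrm it\psi_\pm(x)},\qquad\psi_\pm(x)=\frac x2\pm\sqrt{1+\frac{x^2}4},$$
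where $c\le|U_\pm|\le C$ and $|U_\pm'|\le C$ on $[-1,1]$.

The second derivatives of $\psi_+$, $\psi_-$ and $\psi_+-\psi_-$ are bounded away from zero. Apply (5) to each Fourier coefficient of $h$, and to the cross term in $\int|h|^2$. This gives
$$\max_k|\hat h_k|\le\frac{C}{d\sqrt t},\qquad\sum_k|\hat h_k|^2\ge\frac{c-Ct^{-1/2}}d .$$
For large $N$, it follows that
$$\|b_t(d(1-\varphi))\|_W\ge\|h\|_W\ge\frac{\sum_k|\hat h_k|^2}{\max_k|\hat h_k|}\ge c\sqrt d .$$
Together with (22), this proves the lemma. ∎

*Theorem 3:* For all $n\ge1$, $d>0$ and $\alpha>0$,
$$\sup\Omega(H)\asymp\sup\Lambda(H)\asymp\min\{n,\,1+d^2/\alpha\}^{1/4},$$
where the suprema are over rooted graphs with $n$ followers and weighted in-degrees at most $d$. Over those with an undirected follower graph, both suprema have order $\min\{1+\ln n,\,1+d^2/\alpha\}^{1/4}$. All implied constants are absolute.

*Proof:* The upper bounds are in Theorem 2. Since $b_t(H)=F_t(H)(I+H)^{-1}$ and $\|(I+H)^{-1}\|\le1$, the bound of Lemma 8 also holds for row $i$ of $F_t(H)$. Hence $\Omega\ge cN^{1/4}$ for both graphs. Integrating over $t\in[\sqrt N/4,\sqrt N/2]$ and using $\|H^{-1}\|\le9\sqrt N$ gives $\Lambda\ge cN^{1/4}$.

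For given $n$ and $d$, take the largest integer $N\le d^2$ for which the path, or the tree, has at most $n$ followers. Attach each remaining follower only to the leader, with weight $\sqrt N$. This preserves both lower bounds. The tree has $2^{2N+1}-1$ followers, so $N^{1/4}$ has the required order in both cases when $N\ge N_0$. If no such $N\ge N_0$ exists, the claimed order is bounded, and $\Omega,\Lambda\ge1$ suffices. ∎

*Remark 4:* The peaking also occurs in the nonlinear closed loop. On either graph, let $g$ be the sign vector of row $i$ of $b_t(H)$ at $t=\sqrt N/2$. Choose
$$\dot q_0(0)=0,\qquad\hat a_j(0)=a_j,\qquad e(0)=(I+H)^{-1}g,\qquad\dot e(0)=-He(0).$$
Then every $V_j(0)$ is zero, so $s\equiv0$ by (2). All initial position errors are at most $1$, and all initial velocity errors are at most $2$. Yet $e_i(t)\ge cN^{1/4}$, whatever the gains $K_j$ and $\Gamma_j$.

## V. Conclusion

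On fixed rooted graphs, the integral action of [4] leaves the quadratic gains from the sliding vectors to the position errors unchanged. In the worst case it multiplies the overshoot and the peak-to-peak gain by a factor of order $\min\{n,1+d^2/\alpha\}^{1/4}$. A directed path attains this order, and directed cycles cannot increase it. For undirected follower graphs, $n$ is replaced by $1+\ln n$. Each follower can keep the factor bounded by limiting the sum of its own weights to a fixed multiple of $\sqrt\alpha$, although the baseline gain $\|H^{-1}\|$ still depends on the graph. We have not optimized the constants or treated switching graphs.
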